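\documentclass[review]{elsarticle}
\usepackage{geometry,amsmath,amssymb,bm}

\newtheorem{lemma}{Lemma}[section]

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\Md}{\mathbf{M}^{\bm{\delta}}}
\newcommand{\trans}{^{\mathrm{T}}}

\begin{document}

\begin{frontmatter}

\title{Using one conditioning step to bound the error of the transformed left Gram matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an $N\times P$ feature matrix $\bX$, Rahman, Johnson and Subba Rao cluster the rows of an $N\times(N+1)$ transformation of $\bG=\bX\bX\trans/P$. Their main theoretical result bounds the mean squared distance between this matrix and its cluster means. We give a short proof, in which one application of the law of total variance covers all of the first $N$ columns. The original proof leaves out one entry of each row, and the constant stated there is false in general. Our bound counts every entry, needs no further hypotheses, and is attained for all $N\geq2$ and $P\geq1$. It yields the stated inequality for the entries that the original proof counts. For the whole matrix, it yields the stated inequality unless all feature means are very small relative to the noise, and it always does so once a factor $N-1$ is replaced by $N$.
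\end{abstract}

\begin{keyword}
Clustering \sep Gram Matrix \sep High-Dimensional Features \sep Law of Total Variance
\end{keyword}

\end{frontmatter}

\section{Introduction}

When many weakly dependent features are measured on a few objects, the normalized inner products between the objects are nearly deterministic \cite{hall}. Cluster structure can therefore be read from the rows of the Gram matrix. Terada \cite{terada} proved label consistency for methods of this kind under a mixing condition. Rahman and Johnson \cite{rj} moved the diagonal of the Gram matrix to an extra column and, for independent features, computed the variances of the resulting entries. Rahman, Johnson and Subba Rao \cite{rjs} filled the vacated diagonal with within-cluster averages and allowed dependent features. Their Lemma 4.1 bounds the mean squared error of this matrix. Its proof, the only one we know, expands each centered Gram entry into three sums, estimates each sum through its coordinate covariances, and recombines the estimates by Minkowski's inequality.

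The purpose of this note is to prove the bound without expanding the off-diagonal entries. Once the features of object $i$ are held fixed, each of the first $N$ entries of row $i$ is a linear function of a sample mean, so its variance can be written down at once. This also covers the filled-in diagonal, which the proof in \cite{rjs} omits. The omission matters: the inequality as printed has counterexamples, so its constant must be corrected. We prove a corrected bound that is attained, and we recover from it the convergence statement and the rate in \cite{rjs}.

\section{Notation and framework}\label{sec:notation}

We work in the model of \cite{rjs}. For a vector or matrix, $\|\cdot\|_2^2$ is the sum of the squared entries and $\|\cdot\|_1$ is the sum of their absolute values. The all-ones vector in $\mathbb{R}^P$ is $\mathbf{1}_P$.

Object $i\in\{1,\ldots,N\}$ has a cluster label $\delta_i\in\{1,\ldots,K_0\}$ and a feature vector $\bff_i=(x_{i,1},\ldots,x_{i,P})\trans$, which forms row $i$ of $\bX$. Given $\bdelta=(\delta_1,\ldots,\delta_N)$, the vectors $\bff_i$ are independent. If $\delta_i=a$, then $\bff_i$ has mean $\bmu_a=(\mu_{a,1},\ldots,\mu_{a,P})\trans$ and covariance matrix $\bSigma_a$. As in the proof in \cite{rjs}, these hypotheses concern the matrix from which the Gram matrix is formed; dependence created by standardizing the sample columns is outside the model.

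All expectations and variances below are conditional on $\bdelta$. Unconditional bounds follow by averaging over the labels.

\section{The transformed Gram matrix}

\subsection{Construction}

Let $\bG=\bX\bX\trans/P$, with entries $g_{i,j}=\bff_i\trans\bff_j/P$. Let $\mathcal{S}_i=\{j\neq i:\delta_j=\delta_i\}$ and $s_i=|\mathcal{S}_i|$. The $N\times(N+1)$ matrix $\Md$ of \cite{rjs} has entries
\[
m_{i,j}=\begin{cases}
g_{i,j}, & j\leq N,\ j\neq i,\\
s_i^{-1}\sum_{k\in\mathcal{S}_i}g_{i,k}, & j=i,\\
g_{i,i}, & j=N+1.
\end{cases}
\]
This definition presupposes that every $s_i\geq1$, and hence that $N\geq2$. For instance, the labels $\bdelta=(1,1,2,2)$ give
\begin{equation}\label{eq:example}
\Md=\begin{bmatrix}
g_{1,2}&g_{1,2}&g_{1,3}&g_{1,4}&g_{1,1}\\
g_{2,1}&g_{2,1}&g_{2,3}&g_{2,4}&g_{2,2}\\
g_{3,1}&g_{3,2}&g_{3,4}&g_{3,4}&g_{3,3}\\
g_{4,1}&g_{4,2}&g_{4,3}&g_{4,3}&g_{4,4}
\end{bmatrix}.
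\end{equation}

\subsection{A common form for the entries}

Write $\bar{\bff}_{\mathcal{S}}$ for the average of the vectors $\bff_k$, $k\in\mathcal{S}$. For every $j\leq N$,
\begin{equation}\label{eq:form}
P\,m_{i,j}=\bff_i\trans\bar{\bff}_{\mathcal{S}},
\qquad\text{where }\mathcal{S}=\{j\}\text{ if }j\neq i,\text{ and }\mathcal{S}=\mathcal{S}_i\text{ if }j=i.
\end{equation}
In both cases $\mathcal{S}$ lies in cluster $\delta_j$ and does not contain $i$, so the two factors are independent.

The matrix of transformed cluster means is $\bTheta=\Ex\,\Md$. If $\delta_i=a$, its $i$th row consists of the numbers $\bmu_a\trans\bmu_{\delta_j}/P$, $j\leq N$, followed by $(\|\bmu_a\|_2^2+\operatorname{tr}\bSigma_a)/P$. Objects in one cluster thus share a row of $\bTheta$.

\section{Convergence of the $\Md$ matrix}\label{sec:convergence}

Let $\bz_i$ be the vector with coordinates $(x_{i,p}-\mu_{\delta_i,p})^2$, and let $\bm{\Upsilon}_a$ be its covariance matrix when $\delta_i=a$. The bounds involve four quantities, assumed finite:
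\[
\mu=\max_{a,p}|\mu_{a,p}|,\qquad
\sigma=\max_{a,p}(\bSigma_a)_{p,p}^{1/2},\qquad
\tau=\max_a\|\bSigma_a\|_1^{1/2},\qquad
\kappa=\max_a\|\bm{\Upsilon}_a\|_1^{1/2}.
\]
In \cite{rjs} they are called $\mu_{\sup}$, $\sigma_{\sup}$, $\tau_P$ and $\kappa_P$, and the inequality stated in Lemma 4.1 there is
\begin{equation}\label{eq:printed}
\Ex\|\Md-\bTheta\|_2^2\leq\Delta_P^2,\qquad
\Delta_P^2=\frac{N}{P^2}\Big[(N-1)\tau^2(2\mu+\sigma)^2+(\kappa+2\tau\mu)^2\Big].
\end{equation}
The bracket accounts for $N$ entries, whereas a row has $N+1$. The weight of the remaining entry is governed by $r=N^{-1}\sum_{i=1}^N 1/s_i$, which satisfies $1/(N-1)\leq r\leq1$.

\begin{lemma}\label{lemma:main}
In the framework of Section \ref{sec:notation}, $\Ex\|\Md-\bTheta\|_2^2\leq B_P^2$, where
\begin{equation}\label{eq:main}
B_P^2=\frac{N}{P^2}\Big[\tau^2\big\{N\mu^2+(N-1+r)(\mu^2+\sigma^2)\big\}+(\kappa+2\tau\mu)^2\Big].
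\end{equation}
Moreover, inequality \eqref{eq:printed} holds
\begin{enumerate}
\item[(a)] always, if the entries $m_{i,i}$ are left out of the norm, as in the proof in \cite{rjs};
\item[(b)] always, for the whole matrix, if $N-1$ is replaced by $N$;
\item[(c)] exactly as printed, if $r\sigma\leq4(N-1)\mu$, and in particular if $\sigma\leq4(N-1)\mu$.
\end{enumerate}
\end{lemma}

\noindent The lemma is proved in \ref{app:main}.

Now fix $N$ and let $P\to\infty$ with $\mu$ and $\sigma$ bounded. Under the assumption of \cite{rjs} that $\tau/P\to0$ and $\kappa/P\to0$, the lemma shows that $\Md-\bTheta\to0$ in mean square. If $\tau$ and $\kappa$ are $O(P^{1/2})$, the case called weak dependence in \cite{rjs}, the root mean squared error is $O(P^{-1/2})$.

\section{Application of the bound to two-valued features}

A single family of examples shows that \eqref{eq:main} is attained and that \eqref{eq:printed} can fail. For $c\geq0$, the two roots of $t^2=1+ct$ have opposite signs, so they support a distribution with mean zero. Let the $\xi_{i,p}$ be independent with this distribution. Choose $\mu\geq0$, $\sigma>0$ and a sign $e_a=\pm1$ for each cluster, and set
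\begin{equation}\label{eq:model}
x_{i,p}=e_{\delta_i}(\mu+\sigma\xi_{i,p}).
\end{equation}

\begin{lemma}\label{lemma:sharp}
In model \eqref{eq:model}, $\tau=\sigma\sqrt{P}$ and $\kappa=c\sigma^2\sqrt{P}$, and $\Ex\|\Md-\bTheta\|_2^2=B_P^2$ for every $N$, $P$ and $\bdelta$ for which $\Md$ is defined.
\end{lemma}

\noindent The verification is in \ref{app:sharp}.

For a counterexample to \eqref{eq:printed}, take the four objects in \eqref{eq:example}, with $c=0$, $\mu=1$, $\sigma=13$, $e_1=1$ and $e_2=-1$. Up to the sign of its cluster, each feature equals $14$ or $-12$ with equal probability. The sixteen entries in the first four columns have variance $(170^2-1)/P$, and the other four have variance $26^2/P$. Hence, for every $P$,
\[
\Ex\|\Md-\bTheta\|_2^2=\frac{465088}{P}>\frac{459004}{P}=\Delta_P^2 .
\]
Here the features are independent and the two distinct rows of $\bTheta$ are at distance $4$, so the dependence and separation assumptions of \cite{rjs} both hold. Dividing the data by $\sqrt{170}$ gives each feature mean $0$ and variance $1$ in the equally weighted mixture, and preserves the strict inequality.

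The failure is not special to $N=4$, and averaging over the labels does not remove it. Since $r\geq1/(N-1)$, identity \eqref{eq:difference} below shows that, for any fixed $N$ and sufficiently small $\mu/\sigma$, model \eqref{eq:model} has $B_P>\Delta_P$ for all admissible $\bdelta$ at once.

\section{Discussion}

Conditioning on one object replaces the three-term expansion of the off-diagonal entries in \cite{rjs}, the preliminary lemma that centers them, the covariance calculation for products of coordinates, and the recombination of the three estimates. The same line handles the filled-in diagonal. Because that step is an identity, the coefficient $(2\mu+\sigma)^2$ of each off-diagonal entry improves to $2\mu^2+\sigma^2$. This saving pays for the omitted entry in part (c) of Lemma \ref{lemma:main}.

The tools are standard. Variance formulas for inner products of random vectors are classical \cite{brown}, and the case of independent features appears in \cite[Lemma 3]{rj}. The use of $\|\cdot\|_1$ to bound covariance sums and the treatment of the last column follow \cite{rjs}. The contributions here are the joint treatment of the other entries through \eqref{eq:form}, the corrected constant, and the examples that attain it. Like the original result, ours concerns the true labels and makes no claim about the EM or BIC steps of the clustering algorithm.

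\begin{thebibliography}{9}

\bibitem{hall}
P. Hall, J. S. Marron, A. Neeman, Geometric representation of high dimension, low sample size data, Journal of the Royal Statistical Society, Series B 67 (2005) 427--444.

\bibitem{terada}
Y. Terada, Clustering for high-dimension, low-sample size data using distance vectors, arXiv:1312.3386 (2013).

\bibitem{rj}
S. Rahman, V. E. Johnson, A fast algorithm for clustering high dimensional feature vectors, arXiv:1811.00956 (2018).

\bibitem{rjs}
S. Rahman, V. E. Johnson, S. Subba Rao, Using the left Gram matrix to cluster high dimensional data, arXiv:2202.08236 (2022).

\bibitem{brown}
G. G. Brown, H. C. Rutemiller, Means and variances of stochastic vector products with applications to random linear models, Management Science 24 (1977) 210--216.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lemma:main}}\label{app:main}

\noindent\textbf{Proof:}
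If $\mathbf{C}$ is a fixed matrix and $\mathbf{v}$ is a random or fixed vector, then $2|v_pv_q|\leq v_p^2+v_q^2$ gives
\begin{equation}\label{eq:quad}
\Ex(\mathbf{v}\trans\mathbf{C}\mathbf{v})\leq\|\mathbf{C}\|_1\max_p\Ex v_p^2 .
\end{equation}
Let $\delta_i=a$ and $\delta_j=b$. In \eqref{eq:form}, the vector $\bar{\bff}_{\mathcal{S}}$ is independent of $\bff_i$, with mean $\bmu_b$ and covariance $\bSigma_b/|\mathcal{S}|$. The law of total variance, conditioning on $\bff_i$, and then \eqref{eq:quad} give
\begin{equation}\label{eq:total}
\Var(\bff_i\trans\bar{\bff}_{\mathcal{S}})
=\bmu_b\trans\bSigma_a\bmu_b+\frac{\Ex(\bff_i\trans\bSigma_b\bff_i)}{|\mathcal{S}|}
\leq\tau^2\Big(\mu^2+\frac{\mu^2+\sigma^2}{|\mathcal{S}|}\Big).
\end{equation}
In the last column, $P\,m_{i,N+1}=\mathbf{1}_P\trans\bz_i+2\bmu_a\trans\bff_i-\|\bmu_a\|_2^2$. By \eqref{eq:quad}, the two random terms have standard deviations at most $\kappa$ and $2\tau\mu$, so
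\begin{equation}\label{eq:last}
\Var(P\,m_{i,N+1})\leq(\kappa+2\tau\mu)^2 .
\end{equation}
Now $\Ex\|\Md-\bTheta\|_2^2$ is the sum of the variances of the entries. Row $i$ has $N-1$ entries with $|\mathcal{S}|=1$, one with $|\mathcal{S}|=s_i$, and one in the last column. Adding their bounds over all rows and dividing by $P^2$ gives $B_P^2$.

\medskip

It remains to compare constants. The right side of \eqref{eq:total} is at most $\tau^2(2\mu+\sigma)^2$. Counting it $N-1$ or $N$ times per row gives (a) or (b). Part (c) follows from
\begin{equation}\label{eq:difference}
B_P^2-\Delta_P^2=\frac{N\tau^2}{P^2}\Big[\sigma\big\{r\sigma-4(N-1)\mu\big\}-(2N-3-r)\mu^2\Big],
\end{equation}
because $N\geq2$ and $r\leq1$ imply $2N-3-r\geq0$. \hfill$\Box$

\section{Proof of Lemma \ref{lemma:sharp}}\label{app:sharp}

\noindent\textbf{Proof:}
Since $\xi_{i,p}^2=1+c\,\xi_{i,p}$ and $\Ex\xi_{i,p}=0$, we have $\Var(\xi_{i,p})=1$ and $\Var(\xi_{i,p}^2)=c^2$. Thus $\bmu_a=e_a\mu\mathbf{1}_P$, $\bSigma_a=\sigma^2\mathbf{I}$ and $\bm{\Upsilon}_a=c^2\sigma^4\mathbf{I}$. The parameters $\mu$ and $\sigma$ therefore agree with those of Section \ref{sec:convergence}, and $\tau$ and $\kappa$ have the stated values.

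Equality holds in \eqref{eq:total} because $\|\bmu_b\|_2^2=P\mu^2$ and $\Ex\|\bff_i\|_2^2=P(\mu^2+\sigma^2)$. Also, $x_{i,p}^2=\mu^2+\sigma^2+(c\sigma^2+2\sigma\mu)\xi_{i,p}$, so
\[
\Var(P\,m_{i,N+1})=P(c\sigma^2+2\sigma\mu)^2=(\kappa+2\tau\mu)^2,
\]
which is equality in \eqref{eq:last}. The variances of the entries therefore sum to $B_P^2$. \hfill$\Box$

\end{document}
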